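# Incentivized Exploration for Multi-Armed Bandits under Hidden Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider incentivized exploration when myopic players have different preferences that the principal cannot observe. Suppose that each of $K$ arms is the favorite of at least an unknown fraction $p$ of the players. Chen, Frazier, and Kempe (2018) showed that a finite total compensation then suffices, but their regret and compensation bounds are exponential in $1/p$. We remove the exponential and determine the optimal rates. If $L$ bounds the density of near ties, our algorithm pays $O(\frac Lp\log^2\frac Lp)$ over an infinite horizon and has regret $O(\frac Lp\log K\log T+\frac Lp\log^2\frac Lp)$. The compensation is optimal up to the logarithmic factor. Among algorithms with bounded compensation, the coefficient of $\log T$ is optimal up to an absolute constant. The algorithm needs no knowledge of $p$, $L$ or the preference distribution, and it tolerates reward drift.

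## 1 Introduction

On a review platform, the arms of a multi-armed bandit (MAB) are pulled by customers. The platform (the principal) benefits from learning about every product, whereas each customer (a player) buys the one that looks best today. Payments can induce the missing exploration (Frazier et al. 2014). When all players have the same taste, keeping the regret logarithmic requires a compensation that also grows like $\log T$ (Wang and Huang 2018).

Tastes usually differ, however. One diner cares about the food and another about the noise, and the platform does not know which of them has arrived. Chen, Frazier, and Kempe (2018) modeled this with vector-valued outcomes and private preference vectors. They assumed that every arm is best for at least a fraction $p$ of the players and that near ties are rare. Treating the other parameters as constants, they obtained regret $O(Ke^{2/p}+K\log^3T)$ with compensation $O(K^2e^{2/p})$. Since $p\le 1/K$, both bounds are also exponential in the number of arms. They gave polynomial bounds when $p$ is known or the preferences are discrete. This leaves open whether polynomial bounds are possible in general, and what the optimal rates are.

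We answer these questions with an idea from the study of reward drift by Liu et al. (2020). They observed that moving a player from the greedy arm to the UCB arm costs at most the confidence width of the latter. Payments, and any bias they cause, are therefore controlled by a sum of widths. In our setting the width does not depend on the player's taste, so it can be posted as a coupon. If every arm carries its coupon, each player runs UCB for their own hidden preference. Doing this in every round can cost order $\sqrt T$. We instead offer the coupon through a rare lottery, and extend it to all players only when unusually many lottery coupons are redeemed.

The resulting algorithm has regret $O(\sqrt{KT\log T})$ for every preference distribution (Theorem 1). Under the assumptions of Chen, Frazier, and Kempe, it achieves the bounds in the abstract (Theorem 2). Two examples give the corresponding lower bounds, which hold even for a principal who knows the instance (Theorem 3).

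### 1.1 Related Work

The closest work is that of Chen, Frazier, and Kempe (2018). Their principal knows the preference distribution and uses it to find arms that are rarely pulled and unlikely to be pulled without payment. Ours looks only at which arms are chosen. Agrawal and Tulabandhula (2020) studied payments with adversarial contexts and asked for lower bounds on payments. Wang et al. (2021) obtained sublinear regret and compensation when players see more informative features than the principal. Liu et al. (2020) analyzed identical players whose feedback is inflated by payments. Our Lemma 1 adapts their argument, which builds on the UCB analysis of Auer, Cesa-Bianchi, and Fischer (2002).

A second line of work concerns contextual bandits in which the learner sees the context and selects the arm directly. Goldenshluger and Zeevi (2013) obtained logarithmic regret under a margin condition, and the last step in our proof of Theorem 2 is a calculation of that kind. Kannan et al. (2018) and Bastani, Bayati, and Khosravi (2021) showed that diverse contexts can replace exploration. The latter also proposed switching exploration on when a test indicates that greedy play is failing. Compensation does not arise in these models.

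## 2 Model, Notation, and Algorithm

There are $K\ge2$ arms with unknown attribute vectors $\mu_i\in\mathbb R^d$. Player $t$ has a private preference $\theta_t$, drawn independently from a fixed distribution on a subset $\Theta$ of the unit ball. The utility of arm $i$ is $u_i(\theta)=\theta\cdot\mu_i$, and $|u_i(\theta)-u_j(\theta)|\le1$ on $\Theta$.

The $n$-th outcome of arm $i$ is $\mu_i+\zeta_{i,n}$. The noise vectors are independent of each other and of the preferences, and $\mathbb Ee^{v\cdot\zeta_{i,n}}\le e^{\|v\|^2/2}$ for all $v$. Other known scales reduce to these by a change of units. We write $\bar\zeta_{i,n}$ for the average of $\zeta_{i,1},\dots,\zeta_{i,n}$.

Each arm starts with one free, unbiased report of an outcome. Let $n_i(t)\in[1,t]$ be the number of reports on arm $i$ before round $t$, and let $\bar\mu_i(t)$ be their average. The principal posts payments $x_i(t)\ge0$ without seeing $\theta_t$. The player pulls
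$$I_t=\arg\max_i\ \{\theta_t\cdot\bar\mu_i(t)+x_i(t)\},$$
with ties always going to the smallest index. The player receives $x_{I_t}(t)$ and reports the outcome plus a drift $b_t$.

**Assumption 1.** The drift $b_t$ is determined by rounds $1,\dots,t$. For an unknown $l\ge0$, it satisfies $0\le\theta\cdot b_t\le l\,x_{I_t}(t)$ for all $\theta\in\Theta$.

This assumption holds throughout. The model of Chen, Frazier, and Kempe has $l=0$.

Let $i^*(\theta)$ be the best arm for $\theta$, and let $\Delta(\theta)$ be the difference between the largest and second largest utilities. With $r_t=u_{i^*(\theta_t)}(\theta_t)-u_{I_t}(\theta_t)$, the regret and compensation are
$$R(T)=\sum_{t\le T}r_t,\qquad C(T)=\sum_{t\le T}x_{I_t}(t).$$

**Assumption 2.** There are $p>0$ and $L$ such that $\Pr(i^*(\theta)=i)\ge p$ for every $i$, and $\Pr(\Delta(\theta)\le z)\le Lz$ for every $z\ge0$.

If the second condition is given only for $z\le z_0$, it holds for all $z$ with $\max\{L,1/z_0\}$ in place of $L$. Assumption 2 implies $p\le1/K$ and $L\ge1$. We put
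$$a=3+2l,\qquad H=aL/p.$$
From now on, $O(\cdot)$ hides only absolute constants.

Define the *width* and *level* of an arm, and the lottery probability of a level, by
$$w_i(t)=\sqrt{\frac{12\log(Kt)}{n_i(t)}},\qquad k_i(t)=\lfloor\log_2n_i(t)\rfloor,\qquad \pi_k=\frac{k+1}{16\cdot2^{k}}.$$
The sequence $\pi_k$ is nonincreasing and at most $1/16$.

> **Algorithm 1: Incentivized UCB with a Coupon Lottery**
>
> Set $q_i=0$ for every arm. For $t=1,2,\dots$:
> 1. Call arm $i$ *promoted* if $q_i\ge2(k_i(t)+1)$.
> 2. Draw one independent uniform number $U_t\in[0,1]$.
> 3. Post the coupon $x_i(t)=w_i(t)$ if $i$ is promoted or $U_t\le\pi_{k_i(t)}$. Otherwise post $x_i(t)=0$.
> 4. If $I_t$ carries a coupon and is not promoted, call the pull a *redemption* and increase $q_{I_t}$ by one.
> 5. If the pull raises the level of $I_t$, reset $q_{I_t}$ to zero.

At level $k$, an arm has at most $2^k$ pulls and at most $2(k+1)$ redemptions.

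## 3 Regret and Compensation Analysis

We compare the actual choice with two hypothetical ones. Let $J_t$ be the arm that player $t$ would pull if every arm carried its coupon, which is the UCB choice. Let $G_t$ be the arm pulled if only the promoted arms did. Neither depends on $U_t$, and
$$U_t>\tfrac1{16}\ \Rightarrow\ I_t=G_t,\qquad\quad J_t\text{ carries a coupon}\ \Rightarrow\ I_t=J_t. \tag{1}$$
The second implication holds because removing other coupons only lowers the competing scores. An arm is *involved* in round $t$ if it belongs to $\{I_t,G_t,J_t\}$. A redemption is *idle* if $I_t=G_t$ and *pivotal* otherwise.

Round $t$ is *accurate* if $|\theta_t\cdot\bar\zeta_{i,n}|\le\sqrt{12\log(Kt)/n}$ for all $i$ and all $n\le t$. Conditioning on $\theta_t$ and using Fact 1 of the supplementary material,
$$\Pr(\text{round }t\text{ is inaccurate})\le2(Kt)^{-5}\le t^{-5}/16. \tag{2}$$
Hence the expected number of inaccurate rounds $t\ge s$ is at most $s^{-4}$ for every $s\geq 1$.

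### 3.1 Arbitrary preferences

This subsection does not use Assumption 2. Let $B_i(t)$ be the sum of the drifts in the reports on arm $i$ before round $t$.

**Lemma 1.** For all $\theta\in\Theta$, we have $0\le\theta\cdot B_i(t)/n_i(t)\le2l\,w_i(t)$. In an accurate round, each $A\in\{I_t,G_t\}$ with $A\ne i^*(\theta_t)$ satisfies
$$\Delta(\theta_t)\le u_{i^*(\theta_t)}(\theta_t)-u_A(\theta_t)\le a\max\{w_A(t),w_{J_t}(t)\}. \tag{3}$$

*Proof.* An earlier pull made when arm $i$ had $m$ reports was paid at most $\sqrt{12\log(Kt)/m}$. The first claim follows from Assumption 1 and $\sum_{m\le n}m^{-1/2}\le2\sqrt n$.

Write $\bar u_i=\theta_t\cdot\bar\mu_i(t)$ and drop the arguments. In an accurate round, $u_i-w_i\le\bar u_i\le u_i+(1+2l)w_i$. The arm $A$ maximizes $\bar u_i+x_i$ for some payments $0\le x_i\le w_i$, so $\bar u_J\le\bar u_A+w_A$. Therefore
$$u_{i^*}\le\bar u_{i^*}+w_{i^*}\le\bar u_J+w_J\le\bar u_A+w_A+w_J\le u_A+(2+2l)w_A+w_J.\qquad\blacksquare$$

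The next lemma says that hypothetical choices cannot greatly outnumber real pulls, and that idle redemptions seldom cause a promotion.

**Lemma 2.** Fix an arm $i$ and a level $k$.

(a) Let $\mathcal T$ be a fixed set of rounds, and let $\mathcal A$ be the event that $k_i(t)=k$ for some $t\in\mathcal T$. The expected number of rounds of $\mathcal T$ in which $i$ is involved at level $k$ is at most $35\cdot2^k\Pr(\mathcal A)$.

(b) The probability that $i$ has at least $k+1$ idle redemptions at level $k$ is at most $2^{-k-1}$.

The proof is in the supplementary material.

Now fix a horizon $T\ge K$ and put $\varepsilon_k=\sqrt{12\log(KT)/2^k}$. Up to time $T$, an arm of level $k$ has width at most $\varepsilon_k$. Call a round $t\le T$ *$k$-contested* if it is inaccurate or if
$$\Delta(\theta_t)\le a\varepsilon_j,\quad\text{where } j=\min\{k,\,k_{G_t}(t),\,k_{J_t}(t)\}.$$
This event is independent of $U_t$. By (3), a round that is not $k$-contested has $G_t=i^*(\theta_t)$. If in addition $I_t$ has level $k$, then $I_t=i^*(\theta_t)$ as well. Pivotal redemptions at level $k$ therefore occur only in $k$-contested rounds.

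**Lemma 3.** Fix $\tau\le T$. Let $Y$ be the expected number of $k$-contested rounds in $[1,\tau]$. Let $s$ be the expected number of arms that have level $k$ in some round of $(\tau,T]$. The expected compensation paid on arms of level $k$ up to time $T$ is at most
$$\varepsilon_k\big(3K(k+1)+Y/16+2^ks\big).$$

*Proof.* Redemptions cost at most $2K(k+1)\varepsilon_k$. Each arm promoted at level $k$ by time $T$ costs at most a further $2^k\varepsilon_k$.

Such an arm has level $k$ in some round of $(\tau,T]$, or has $k+1$ idle redemptions at that level, or has $k+1$ pivotal redemptions at that level by time $\tau$. A pivotal redemption needs a $k$-contested round with $U_t\le\pi_k$. The expected number of these rounds in $[1,\tau]$ is $\pi_kY$. By Lemma 2(b), the expected number of promoted arms is thus at most
$$s+K2^{-k-1}+\frac{\pi_kY}{k+1}.$$
Multiplying by $2^k\varepsilon_k$ and adding the cost of redemptions gives the claim. $\blacksquare$

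**Theorem 1.** For every preference distribution and every $T\ge K$, Algorithm 1 satisfies
$$\mathbb ER(T)=O\big(a\sqrt{KT\log T}\big),\qquad C(T)=O\big(\sqrt{KT\log T}\big).$$
If $\Delta(\theta)\ge\delta>0$ almost surely, then
$$\mathbb ER(T)=O\Big(\frac{a^2K\log T}{\delta}\Big),\qquad \mathbb EC(T)=O\Big(\frac{aK\log T}{\delta}\Big).$$

*Proof.* Charge an accurate round with $r_t>0$ to whichever of $I_t,J_t$ has the lower level $k$. By (3),
$$\Delta(\theta_t)\le r_t\le a\varepsilon_k. \tag{4}$$
Lemma 2(a) and (2) give
$$\mathbb ER(T)\le1+35a\sum_i\sum_k2^k\varepsilon_k\Pr(n_i(T)\ge2^k)=O\Big(a\sqrt{\log T}\ \mathbb E\sum_i\sqrt{n_i(T)}\Big).$$
Summing the widths gives $C(T)\le2\sqrt{12\log(KT)}\sum_i\sqrt{n_i(T)}$. Since $\sum_in_i(T)\le2T$, the Cauchy–Schwarz inequality proves the first two bounds.

Now suppose $\Delta\ge\delta$. Let $h\ge0$ be the largest integer with $a\varepsilon_h\ge\delta$, so that $2^h\varepsilon_h\le12a\log(KT)/\delta$. By (4), only levels $k\le h$ are charged, and the regret is $O(aK2^h\varepsilon_h)$. The compensation at these levels is at most $K\sum_{k\le h}2^k\varepsilon_k=O(K2^h\varepsilon_h)$.

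For $k>h$, an accurate $k$-contested round involves an arm of level at most $h$. By Lemma 2(a), we may apply Lemma 3 with $\tau=T$, $s=0$ and $Y\le1+70K2^h$. Summing over $k>h$ gives $O(K\varepsilon_0+K2^h\varepsilon_h)$, as required. $\blacksquare$

### 3.2 Diverse preferences

We now impose Assumption 2. An arm can be slow to leave a level only if many of its natural customers fall in contested rounds. Conversely, contested rounds come from near ties or from arms that were slow at lower levels. Combining the two statements gives a recursion over levels.

**Lemma 4.** For every $T\ge K$, we have $\mathbb ER(T)=O(aH\log^2T)$ and $\mathbb EC(T)=O(H\log^2T)$.

*Proof.* Let $\tau_k=\min\{T,\lceil320\cdot2^k/p\rceil\}$, and let $Y_k,s_k$ be the quantities of Lemma 3 for $\tau=\tau_k$. Let $Z_k$ be the expected number of rounds $t\le T$ that involve an arm of level $k$ and have $\Delta(\theta_t)\le a\varepsilon_k$. Put $g_k=321H2^k\varepsilon_k$. Then $g_k\ge K$ and $g_{k+1}=\sqrt2\,g_k$.

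The expected number of rounds $t\le\tau_k$ with $\Delta(\theta_t)\le a\varepsilon_k$ is at most $La\varepsilon_k\tau_k\le g_k$. Applying Lemma 2(a) to the remaining rounds gives
$$Z_k\le g_k+35\cdot2^ks_k. \tag{5}$$
An accurate $k$-contested round either has $\Delta(\theta_t)\le a\varepsilon_k$ or is counted by some $Z_j$ with $j<k$. Hence
$$Y_k\le1+g_k+\sum_{j<k}Z_j. \tag{6}$$

We claim that
$$35\cdot2^ks_k\le Y_k/4+K. \tag{7}$$
If $\tau_k=T$, then $s_k=0$. Otherwise fix $i$ and consider the rounds $t\le\tau_k$ with $i^*(\theta_t)=i$ and $U_t>1/16$. Their number is binomial with mean at least $300\cdot2^k$. By Fact 2, it is at least $150\cdot2^k$ except with probability $e^{-37\cdot2^k}$.

Each such round that is not $k$-contested has $I_t=G_t=i$. An arm that has level $k$ after time $\tau_k$ was pulled fewer than $2^{k+1}$ times by then. Outside the exceptional event, it therefore accounts for at least $148\cdot2^k$ contested rounds. These sets of rounds are disjoint for different arms, so
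$$s_k\le Ke^{-37\cdot2^k}+\frac{Y_k}{148\cdot2^k},$$
which proves (7).

Suppose that $Z_j\le7g_j$ for all $j<k$. Since $\sum_{j<k}g_j\le(1+\sqrt2)g_k$, inequality (6) gives $Y_k\le20g_k$. Then (7) gives $35\cdot2^ks_k\le6g_k$, and (5) gives $Z_k\le7g_k$. By induction, all three bounds hold for every $k$.

Only levels $k\le\log_2T$ occur. By (4) and Lemma 3,
$$\mathbb ER(T)\le1+7a\sum_{k\le\log_2T}\varepsilon_kg_k,\qquad \mathbb EC(T)\le\sum_{k\le\log_2T}\varepsilon_k\big(3K(k+1)+2g_k\big).$$
The lemma follows because $\varepsilon_kg_k=O(H\log T)$ and $\sum_k(k+1)\varepsilon_k=O(\sqrt{\log T})$. $\blacksquare$

After a time polynomial in $H$, every arm is pulled at a linear rate and promotions become rare.

**Lemma 5.** There is an absolute constant $c$ with the following properties.

(a) If $t\ge H^c$, then $\Pr(\min_in_i(t)<pt/16)\le t^{-3}$.

(b) If $2^k\ge H^c$, then any given arm is promoted at level $k$ with probability at most $2^{1-k}$.

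The proof is in the supplementary material. There and below, we use that $a,L,K,1/p\le H$ and $H\ge6$. For fixed $\eta>0$, a quantity of the form $O(H^{O(1)}t^{-\eta}\log^{O(1)}t)$ is therefore at most $1$ once $t$ exceeds a sufficiently large absolute power of $H$.

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T\ge1$,
$$\mathbb EC(\infty)=O(H\log^2H),$$
$$\mathbb ER(T)\le512\,\frac Lp\,\big(1+\log(2K)\big)\log T+O(aH\log^2H).$$
If $\Delta(\theta)\ge1/L$ almost surely, the term in $\log T$ can be dropped.

*Proof.* Let $T_1=\lceil H^{c'}\rceil$ for a sufficiently large absolute constant $c'$. By Lemma 4, the first $T_1$ rounds contribute $O(H\log^2H)$ to the compensation and $O(aH\log^2H)$ to the regret.

Fix $t>T_1$. Let $\mathcal N_t$ be the event that $\min_in_i(t)\ge pt/16$, and let $\mathcal O_t$ be the event that some coupon is posted in round $t$. On $\mathcal N_t$, all levels are at least $h=\lfloor\log_2(pt/16)\rfloor$, where $2^h\ge H^c$, and all widths are at most
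$$\omega_t=\sqrt{\frac{192\log(Kt)}{pt}}.$$
A coupon then requires $U_t\le\pi_h$ or a promotion at some level $k\ge h$. By Lemma 5(b),
$$\Pr(\mathcal N_t\cap\mathcal O_t)\le\pi_h+4K2^{-h}=O\Big(\frac{K+\log t}{pt}\Big). \tag{8}$$
Together with Lemma 5(a), this gives
$$\mathbb Ex_{I_t}(t)\le t^{-3}\sqrt{12\log(Kt)}+\omega_t\Pr(\mathcal N_t\cap\mathcal O_t)\le t^{-5/4}.$$
Summing over $t$ proves the compensation bound.

We turn to the regret. Consider first the case that $\mathcal N_t$ fails, the round is inaccurate, or $\mathcal O_t$ occurs. By (2), (3) and (8), it contributes at most
$$2t^{-3}+a\omega_t\Pr(\mathcal N_t\cap\mathcal O_t)\le t^{-5/4}$$
to $\mathbb Er_t$.

On $\mathcal N_t\setminus\mathcal O_t$ the player is greedy, so $r_t\le2X_t+D_t$, where
$$X_t=\max_i\sup_{n\ge pt/16}|\theta_t\cdot\bar\zeta_{i,n}|,\qquad D_t=\min\Big\{2l\omega_t,\ \frac{16\,l\,C(t-1)}{pt}\Big\}.$$
The two bounds on the drift come from Lemma 1 and Assumption 1, respectively. Put $\phi(y)=y\,\mathbb I(\Delta(\theta_t)\le y)$. Since $r_t>0$ implies $r_t\ge\Delta(\theta_t)$, on this event we have
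$$r_t\le\phi(4X_t)+\phi(2D_t).$$

The variable $D_t$ is independent of $\theta_t$. By Assumption 2,
$$\mathbb E\phi(2D_t)\le4L\,\mathbb ED_t^2\le\frac{128Ll^2\omega_t}{pt}\,\mathbb EC(\infty)\le t^{-5/4}\,\mathbb EC(\infty).$$
These terms sum to $O(H\log^2H)$.

Let $W\ge0$ be independent of $\theta_t$, with $\Pr(W>y)=\min\{1,2Ke^{-pty^2/32}\}$. By Fact 1, $W$ stochastically dominates $X_t$ conditionally on $\theta_t$. As $\phi$ is nondecreasing,
$$\mathbb E\phi(4X_t)\le\mathbb E\phi(4W)\le16L\,\mathbb EW^2=\frac{512L(1+\log(2K))}{pt}.$$
Summing over $T_1<t\le T$ proves the regret bound.

Finally, $a\omega_t<1/L$ for $t>T_1$. If $\Delta\ge1/L$, then (3) shows that an accurate round has zero regret on $\mathcal N_t$. Thus $\mathbb Er_t\le2t^{-3}$, which is summable. $\blacksquare$

### 3.3 Discussion of Results

With $l=0$ and $L$ constant, Theorem 2 reduces the compensation of Chen, Frazier, and Kempe from $O(K^2e^{2/p})$ to $O(p^{-1}\log^2p^{-1})$. It also removes the exponential from the regret and reduces its growth from $\log^3T$ to $\log T$. For finitely many preferences without ties, taking $L=1/\min\Delta$ gives bounded regret. No bound depends on $d$, because the estimates need to be accurate only in the direction of the current player's preference.

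As in Liu et al. (2020), drift costs a factor of order $l+1$ in compensation and $(l+1)^2$ in regret, here up to logarithms. In Theorem 2 these factors affect only the terms that do not grow with $T$. The reason is that a finite total compensation produces a finite total drift.

## 4 Lower Bound Examples

The following bounds apply to every algorithm that posts nonnegative payments, including one that knows the preference distribution and all the vectors $\mu_i$.

**Theorem 3.** There is an absolute constant $c_0>0$ such that the following holds. For all $K\ge2$, $L\ge2$ and $0<p\le1/(2K)$, there are two instances satisfying Assumption 2 with $l=0$ such that:

(a) On the first, every algorithm with $\mathbb ER(T)=o(T)$ has $\mathbb EC(\infty)\ge c_0L/p$.

(b) On the second, every algorithm has
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)+C(T)]}{\log T}\ge c_0\,\frac Lp\log K.$$

For an algorithm with bounded compensation, part (b) is a lower bound on the regret alone.

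*Proof.* Both instances lie in $\mathbb R^{K+1}$, with standard basis $e_0,\dots,e_K$. The noise is $\zeta_{i,n}=\xi_{i,n}e_0$ with independent standard Gaussian $\xi_{i,n}$, whose running averages we denote by $\bar\xi_{i,n}$.

**(a)** Put $\gamma=p/L$, $\mu_1=\gamma e_0$, and $\mu_j=e_j$ for $j\ge2$. Each of the preferences $e_0,e_3,\dots,e_K$ has probability $p$. The preference $e_2$ has the remaining probability, which is at least $1/2$. The gap is $\gamma$ for $e_0$ and $1$ otherwise, so Assumption 2 holds.

On the event that arm 1 is pulled finitely often, $\liminf R(T)/T\ge p\gamma$ almost surely. By Fatou's lemma, sublinear expected regret forces arm 1 to be pulled infinitely often almost surely.

Let $n=\lfloor\gamma^{-2}\rfloor\ge64$, and consider three independent events:

1. At least half of the first $n-1$ players have preference $e_2$.
2. $\bar\xi_{2,m}\ge-4/\sqrt n$ for all $m\ge n/4$.
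3. $\bar\xi_{1,m}\le-6/\sqrt n$ for all $m\in[n,4n]$.

The first has probability at least $1/2$. By Facts 1 and 3, the other two have probabilities bounded below by positive absolute constants. Suppose that all three occur.

A player with preference $e_j$, $j\ge2$, pulls an arm other than $j$ only if paid at least $1$. So either $C(\infty)\ge(n-1)/4\ge\sqrt n$, or $n_2(t)\ge n/4$ for all $t\ge n$.

In the latter case, consider the $n$ pulls of arm 1 made while $n\le n_1(t)<2n$. They all occur at times $t\ge n$. A player with preference $e_0$ makes such a pull only for a payment of at least
$$\bar\xi_{2,n_2(t)}-\bar\xi_{1,n_1(t)}-\gamma\ge\frac2{\sqrt n}-\gamma\ge\frac1{\sqrt n}.$$
Any other player needs at least $1$. In both cases, $C(\infty)\ge\sqrt n\ge L/(2p)$. This proves (a).

**(b)** Put $\mu_j=e_j$ for $j=1,\dots,K$. Each preference $e_j$ with $j\ge2$ has probability $p$. With the remaining probability, which is at least $1/2$, the preference is $e_0/2+ze_1$ with $z$ uniform on $[0,1/L]$. Such a player prefers arm 1 to every other arm by exactly $z$. Assumption 2 holds.

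Let $T$ be large. We may assume $\mathbb ER(T)\le T^{1/4}$, since otherwise the required bound already holds at $T$. Fix $t\in[\sqrt T,T]$, so that $\mathbb ER(t)\le\sqrt t$. Splitting according to whether $\Delta\le t^{-1/4}$, the expected number of players up to time $t$ who miss their best arm is at most
$$Lt^{3/4}+t^{1/4}\,\mathbb ER(t)\le(L+1)t^{3/4}.$$
Put $n=\lfloor pt/2\rfloor$. By Markov's inequality and the law of large numbers,
$$n_1(t)\ge n\qquad\text{and}\qquad n\le n_j(t)\le4n\ \text{ for all }j\ge2 \tag{9}$$
with probability $1-o(1)$ as $T\to\infty$, uniformly in $t$.

Let $v=\sqrt{(\log K)/32}$. By Fact 1, with probability at least $1-e^{-2}$ we have $\bar\xi_{1,m}\le2/\sqrt n$ for all $m\ge n$. By Fact 3, each $j\ge2$ independently satisfies
$$\bar\xi_{j,m}\ge\frac{2+v}{\sqrt n}\quad\text{for all }m\in[n,4n]$$
with probability at least $\frac12\Phi(-12-4v)$, where $\Phi$ is the standard Gaussian distribution function. This probability is $\Omega(1/K)$, because $\Phi(-x)=\Omega(e^{-x^2})$ for $x\ge0$ and $(12+4v)^2\le288+\log K$.

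Put $y=v/(4\sqrt n)$, which is at most $1/L$ for large $T$. Combining these events with (9), we find that with probability at least an absolute constant $c_1>0$, some $j\ge2$ has
$$\bar\xi_{j,n_j(t)}-\bar\xi_{1,n_1(t)}\ge4y.$$
This event is independent of $\theta_t$. When it occurs, a player with $z\le y$ sees arm $j$ ahead of arm 1 by at least $2y-z\ge z$. That player either incurs regret $z$ or is paid at least $z$. Therefore
$$\mathbb E\big[r_t+x_{I_t}(t)\big]\ge c_1\frac L2\int_0^yz\,dz\ge\frac{c_1L\log K}{1024\,pt}.$$
Summing over $t\in[\sqrt T,T]$ proves (b). $\blacksquare$

## 5 Conclusion

Exponential dependence on $1/p$ is unnecessary for incentivized exploration with hidden heterogeneous preferences. Without drift, the worst-case total compensation needed for sublinear regret is $L/p$ up to logarithmic factors. With bounded compensation, the optimal worst-case coefficient of $\log T$ in the regret is $\Theta(\frac Lp\log K)$. One algorithm attains both by posting confidence widths as coupons and counting their redemptions. A factor $\log^2(L/p)$ remains between the upper and lower bounds on compensation, and we have not shown that the dependence on $l$ is optimal.

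## Supplementary Material

**Fact 1.** Let $\xi_1,\xi_2,\dots$ be independent with $\mathbb Ee^{\lambda\xi_n}\le e^{\lambda^2/2}$ for all $\lambda$, and let $S_n$ be their partial sums. For $m,y>0$,
$$\Pr(\exists n\ge m:\ S_n\ge ny)\le e^{-my^2/2},\qquad \Pr(\exists n\le m:\ S_n\ge y)\le e^{-y^2/(2m)}.$$
These follow from Ville's maximal inequality for the supermartingale $e^{\lambda S_n-n\lambda^2/2}$, with $\lambda=y$ and $\lambda=y/m$ respectively.

**Fact 2.** A binomial variable $X$ with mean $\nu$ satisfies $\Pr(X\le\nu/2)\le e^{-\nu/8}$ by the Chernoff bound. It also satisfies $\Pr(X\ge j)\le\nu^j$ for every integer $j\ge1$, by a union bound over sets of $j$ trials.

**Fact 3.** For standard Gaussian $\xi_m$, an integer $n\ge1$ and $x\ge0$,
$$\Pr\big(S_m/m\ge x/\sqrt n\ \text{ for all }m\in[n,4n]\big)\ge\tfrac12\Phi(-4x-4).$$
Indeed, it suffices that $S_n\ge(4x+4)\sqrt n$ and that $S_m-S_n\ge-4\sqrt n$ throughout $[n,4n]$. These events are independent. By Fact 1, the second has probability at least $1-e^{-8/3}$.

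**Proof of Lemma 2.** (a) We count only rounds of $\mathcal T$ with $k_i(t)=k$, and use (1) throughout.

- At most $2^k\,\mathbb I(\mathcal A)$ of them have $I_t=i$. These include all rounds in which $J_t=i$ and $i$ is promoted.
- A round with $G_t=i$ is a pull of $i$ whenever $U_t>1/16$. By the independence of $U_t$, the expected number of rounds with $G_t=i$ is at most $\frac{16}{15}2^k\Pr(\mathcal A)$.
- A round in which $J_t=i$ and $i$ is not promoted is a redemption whenever $U_t\le\pi_k$. There are at most $2(k+1)\mathbb I(\mathcal A)$ redemptions. The expected number of such rounds is thus at most $2(k+1)\Pr(\mathcal A)/\pi_k=32\cdot2^k\Pr(\mathcal A)$.

The three bounds sum to at most $35\cdot2^k\Pr(\mathcal A)$.

(b) Consider the rounds $s\le t$ with $G_s=i$ and $k_i(s)=k$. Let $Q_t$ count those with $U_s\le\pi_k$, and let $Q'_t$ count those with $U_s>1/16$. Every idle redemption of $i$ at level $k$ is counted by $Q_t$, and $Q'_t\le2^k$ by (1).

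In each such round, the process $M_t=\exp(Q_t-2\pi_kQ'_t)$ is multiplied by a factor with conditional mean
$$1+(e-1)\pi_k-\tfrac{15}{16}\big(1-e^{-2\pi_k}\big)\le1+\Big(e-1-2\big(\tfrac{15}{16}\big)^2\Big)\pi_k\le1.$$
Here we used $1-e^{-x}\ge\frac{15}{16}x$ for $0\le x\le\frac18$. So $M_t$ is a supermartingale, and $\mathbb Ee^{Q_t}\le e^{2\pi_k2^k}=e^{(k+1)/8}$. Letting $t\to\infty$ and applying Markov's inequality gives
$$\Pr(Q_\infty\ge k+1)\le e^{-7(k+1)/8}\le2^{-k-1}.\qquad\blacksquare$$

**Proof of Lemma 5.** (a) Put $m=\lceil t^{1/3}\rceil$ and $z=a\sqrt{12\log(Kt)/m}$. For $c$ large enough, $Lz\le p/2$ and the interval $[t/2,t)$ contains at least $t/3$ rounds. Consider three events.

1. All rounds in $[t/2,t)$ are accurate. By (2), this fails with probability at most $16t^{-4}$.

2. For every $i$, at least $pt/12$ rounds $s\in[t/2,t)$ have $i^*(\theta_s)=i$ and $\Delta(\theta_s)>z$. Each round qualifies with probability at least $p/2$. By Fact 2, this fails with probability at most $Ke^{-pt/48}$.

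3. For every $j$, fewer than $64m^2$ rounds $s$ have $J_s=j$ and $n_j(s)\le m$.

To bound the failure of the third event, note that in such a round $U_s\le1/(16m)$ gives arm $j$ a coupon, and hence a pull. There can be at most $m$ of these pulls. Whether a round qualifies is determined before $U_s$ is drawn. The lottery numbers of successive qualifying rounds, extended by fresh draws if necessary, are therefore independent and uniform. Among the first $64m^2$ of them, the expected number that are at most $1/(16m)$ is $4m$. By Fact 2, the third event fails with probability at most $Ke^{-m/2}$.

Suppose that all three events hold. At most $K(m+64m^2)\le65Km^2$ rounds have $\min\{n_{I_s}(s),n_{J_s}(s)\}\le m$. By (3), every other round counted for arm $i$ in the second event is a pull of $i$. For $c$ large enough, this gives
$$n_i(t)\ge pt/12-65Km^2\ge pt/16,$$
and the three failure probabilities sum to at most $t^{-3}$.

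(b) Put $t'=\lceil32\cdot2^k/p\rceil$. Apply (a) at times $2^k$ and $t'$, and apply (2) to the rounds $t\ge2^k$. Outside an event of probability $3\cdot2^{-3k}\le2^{-k}$, every round in which the given arm has level $k$ lies in $[2^k,t']$, is accurate, and has all widths at most
$$\omega=\sqrt{\frac{192\log(Kt')}{p2^k}}.$$

By (3), a pivotal redemption at level $k$ then requires a round $t\le t'$ with $\Delta(\theta_t)\le a\omega$ and $U_t\le\pi_k$. The number of such rounds is binomial. After enlarging $c$ if necessary, its mean is at most
$$t'\pi_kLa\omega\le3(k+1)H\omega\le\tfrac12.$$
By Fact 2, it reaches $k+1$ with probability at most $2^{-k-1}$.

A promotion requires $k+1$ pivotal or $k+1$ idle redemptions. With Lemma 2(b), its probability is at most $2^{-k}+2^{-k-1}+2^{-k-1}=2^{1-k}$. $\blacksquare$
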